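# Sharp Noise Thresholds for Selecting Sets of Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ noisy evaluations of each pair among $m$ alternatives, we want the $k$ alternatives that are most likely to include the best one. Procaccia, Reddi and Shah proved that an optimal set consists of the highest scorers once the noise parameter $\gamma$ is within $2^{-n\binom m2}$ of $1$. We determine the true threshold, with its leading constant, for all $n$ and $k$:
$$1-\gamma=\frac{18+O(1/m)}{n^2\left(m^2+2k(m-k)\right)}.$$
We also show that scoring is nearly optimal on typical data far beyond this point. For Mallows rankings, Borda count is asymptotically optimal whenever $1-\gamma=o(1/(m+\sqrt n))$, and neither term in this condition can be dropped.

## 1 Introduction

A laboratory has hundreds of candidate molecules and the budget to test a few. It asks volunteers to compare the candidates and draws up a shortlist. The tests will reveal the best molecule on the list, so all that matters is whether the best candidate got onto it. Procaccia, Reddi and Shah [11] formalized this task, motivated by the RNA design game EteRNA. Their main theorem supports a simple procedure: count the comparisons that each candidate wins and keep the highest scorers. When the noise is high enough, every optimal shortlist has this form.

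Their proof asks for a great deal of noise. With 20 candidates and 100 voters, it needs the voters' accuracy to be within about $2^{-19000}$ of a coin toss. Yet their simulations show scoring to be nearly optimal with far more accurate voters. This raises the question: *how much noise does the optimality of scoring require?*

### 1.1 Our model and results

We use the noisy choice model of [11], whose noise parameter is $\gamma=e^{-\beta}$. High noise means small $\beta$, and then $\beta\approx1-\gamma$. Theorem 3.3 of [11] says that, on every dataset, every optimal set consists of $k$ highest scorers when $1-\gamma<2^{-n\binom m2}$.

Our main result, Theorem 3.1, locates the point where this conclusion first fails. Up to a factor $1+O(1/m)$, uniformly in $n$ and $k$, it is
$$\beta=\frac{18}{n^2(m^2+2k(m-k))}.$$
So the threshold is about $18/(nm)^2$ for a single winner and $12/(nm)^2$ for selecting half of the alternatives. The explicit condition $1-\gamma\le1/(nm)^2$ suffices for all $n$ and $m$. If the data must consist of $n\ge2$ complete rankings, scoring is Borda count, and the threshold still has order $1/(nm)^2$. We also obtain polynomial bounds for the other two objectives of [11].

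These thresholds are set by unusual datasets, so we next consider rankings drawn from the model. Theorem 5.1 gives the limiting success probabilities of Borda count and of the optimal rule when $n\to\infty$ and $\beta\sqrt n\to0$, for arbitrary $m$ and $k$. In this regime Borda count is asymptotically optimal for all $k$ if and only if $\beta m\to0$. In any case, lengthening its shortlist by a factor $2/\sqrt3\approx1.155$ closes the gap.

### 1.2 Related work

Young [13], developing Condorcet's ideas, observed that the Borda winner is the most likely best alternative under high noise. Procaccia et al. [11] extended this to sets. We know of no later improvement of their bound. Elkind and Shah [3] allow an intransitive ground truth, and Azari Soufiani et al. [1] study the axiomatic and computational properties of Bayesian estimators of the winner. Huber [7] proved that ranking by row sums is optimal in exponential families of Bradley–Terry type. The noisy choice model is not such a family.

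Other work asks how much data simple rules need. Caragiannis et al. [2] bound the number of Mallows votes needed to recover the ranking, and Garg et al. [5] compare positional rules through large deviation rates. Shah and Wainwright [12] and Kunisky et al. [8] show that counting wins is optimal up to constant factors for certain recovery problems. Our comparison is with the optimal rule for the same data and the same $k$.

Like [11], we expand the posterior around $\gamma=1$. We go to second order and obtain a polynomial error term. The correlation $1/3$ between overlapping comparisons, which drives the second-order term, is also central in [8]. We maximize that term using Landau's inequalities [9]. Section 5 follows the classical approach to the efficiency of rank tests [6].

## 2 The Model

Let $A$ be a set of $m\ge2$ alternatives, and write $[m]=\{1,\dots,m\}$. A ranking is a bijection $\sigma:A\to[m]$, with position $1$ the best. The true ranking $\sigma^*$ is uniformly random, and $a^*$ is its top alternative.

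### 2.1 The noisy choice model

A dataset $D$ specifies nonnegative integers $n_{ab}$, the number of votes for $a$ over $b$, with $n_{ab}+n_{ba}=n$. Its likelihood is
$$\Pr[D\mid\sigma^*=\sigma]=\frac{\gamma^{d(\sigma,D)}}{C_\gamma},\qquad d(\sigma,D)=\sum_{\sigma(a)<\sigma(b)}n_{ba},$$
where $\gamma=e^{-\beta}\in(0,1)$ and $C_\gamma$ does not depend on $\sigma$.

There are two standard special cases. Under *noisy comparisons*, each pair is compared $n$ times independently, and each comparison is correct with probability $p=1/(1+\gamma)$. Every array $(n_{ab})$ can then occur. Under *noisy orders*, or the Mallows model [10], there are $n$ independent rankings. Each has probability proportional to $\gamma$ raised to its Kendall tau distance from $\sigma^*$, the number of pairs on which the two disagree.

The *score* of $a$ is $\mathrm{sc}(a)=\sum_{b\ne a}n_{ab}$. Under noisy orders this is the Borda score. A *score set* is a $k$-subset of $A$ such that no alternative outside it has a higher score than one inside it.

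### 2.2 Margins and the posterior

Put $\theta=\beta n/2$ and
$$w_{ab}=\frac{n_{ab}-n_{ba}}n,\qquad s(a)=\sum_xw_{ax},\qquad T(a)=\sum_xw_{ax}s(x),$$
with $w_{aa}=0$. Then $|s(a)|<m$, $\sum_as(a)=0$, and $s(a)-s(b)=\frac2n(\mathrm{sc}(a)-\mathrm{sc}(b))$. Reversing all votes negates $w$ and $s$ and leaves $T$ unchanged.

For $B\subseteq A$ and a uniformly random ranking $\sigma$, let
$$H_B(\sigma)=\sum_{x,y\in B:\ \sigma(x)<\sigma(y)}w_{xy},\qquad Z(B)=\mathbb E\,e^{\theta H_B(\sigma)}.$$
Since $d(\sigma,D)=\frac n2\left(\binom m2-H_A(\sigma)\right)$, the posterior of $\sigma$ is proportional to $e^{\theta H_A(\sigma)}$. Summing over the rankings that start with $a$ gives
$$P(a):=\Pr[a^*=a\mid D]=\frac{e^{\theta s(a)}\,Z(A\setminus\{a\})}{m\,Z(A)}.\tag{1}$$

## 3 Including the Top Alternative

**Objective 1** *Given $k\in[m-1]$, find a $k$-subset $S$ that maximizes $\Pr[a^*\in S\mid D]=\sum_{a\in S}P(a)$.*

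We call scoring *exact* at $\beta$ if, for every dataset, every optimal solution is a score set. Let $\beta_k(n,m)$ be the infimum of the $\beta>0$ at which exactness fails under noisy comparisons. By (1), scoring is exact below $\beta_k(n,m)$ throughout the noisy choice model. Define $\beta_k^{\rm ord}(n,m)$ in the same way for noisy orders.

In this section all implied constants are absolute, and $m_0$ is a sufficiently large absolute constant.

**Theorem 3.1** *For all $m\ge m_0$, $n\ge1$ and $k\in[m-1]$,*
$$\beta_k(n,m)=\frac{18+O(1/m)}{n^2\left(m^2+2k(m-k)\right)}.$$

The next statement has explicit constants and covers small $m$. It also bounds the loss from breaking ties badly.

**Theorem 3.2** *For all $n$, $m$ and $k$, scoring is exact if $\beta<8/(5n^2m^2)$, and in particular if $\gamma\ge1-1/(nm)^2$. For every $\beta$ and every dataset, each score set achieves at least $\exp(-\frac58\beta^2n^2m^2)$ times the optimal value.*

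A single complete ranking is trivially best handled by its own order. With two or more, the threshold changes by only a constant factor.

**Theorem 3.3** *For all $m\ge m_0$, $n\ge2$ and $k\in[m-1]$,*
$$\frac{24-O(1/m)}{n^2m^2}\le\beta_k^{\rm ord}(n,m)\le\frac{O(1)}{n^2m^2}.$$
*If $n$ is even and $k=\lfloor m/2\rfloor$, then $\beta_k^{\rm ord}(n,m)=(24+O(1/m))/(n^2m^2)$.*

The idea is that, to second order, an alternative is also credited for the strength of the opponents it beats, as measured by $T$. Scoring fails when this credit outweighs one vote. To control the error, we insert a single alternative into a ranking of the others. This involves fewer than $m$ pairs, whereas a whole ranking involves $\binom m2$.

**Proof of Theorem 3.1** Let $M=m^2+2k(m-k)$. We use two claims.

**Claim 3.4** *(i) If $|B|=r$ and $a\notin B$, then for every $\theta>0$,*
$$-\theta^2r^2\le\log\frac{Z(B\cup\{a\})}{Z(B)}\le\tfrac32\theta^2r^2.$$
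*(ii) If $\theta m\le1$, then for every $a\in A$,*
$$\log(mP(a))=\theta s(a)+\frac{\theta^2}3T(a)-\frac{\theta^2}6s(a)^2+O(\theta^3m^3).$$

**Proof** Generate a uniform ranking by sorting independent uniform variables $u_x\in[0,1]$ in increasing order. Reweight their law by $e^{\theta H_B}/Z(B)$. All expectations below refer to the reweighted law, under which $u_a$ is still uniform and independent of the rest. Then
$$\frac{Z(B\cup\{a\})}{Z(B)}=\mathbb E\,e^{\theta Y},\qquad Y=\sum_{x\in B}w_{ax}\varepsilon_x,\qquad\varepsilon_x=\operatorname{sgn}(u_x-u_a).$$
Here $|Y|\le r$ and $\mathbb E\varepsilon_x=\mathbb E(2u_x-1)$. Given all other coordinates, $u_x$ has density proportional to $e^{\theta g_x(t)}$, where
$$g_x(t)=\sum_{y\in B\setminus\{x\}}w_{xy}\operatorname{sgn}(u_y-t),\qquad|g_x|\le r.$$

For (i), fix $g_x$ and view the conditional mean of $2u_x-1$ as a function of $\theta$. It vanishes at $0$. Its derivative is a covariance of $2u_x-1$ with $g_x(u_x)$, so it has absolute value at most $r$. Hence $|\mathbb E\varepsilon_x|\le\theta r$ and $|\mathbb EY|\le\theta r^2$. Jensen's inequality and Hoeffding's lemma give
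$$\theta\,\mathbb EY\le\log\mathbb Ee^{\theta Y}\le\theta\,\mathbb EY+\theta^2r^2/2,$$
which proves (i).

For (ii), take $B=A\setminus\{a\}$. The conditional density of $u_x$ is
$$1+\theta\Big(g_x(t)-\int_0^1g_x\Big)+O(\theta^2m^2)=1+O(\theta m).\tag{2}$$
By averaging, every coordinate and every pair of coordinates has density $1+O(\theta m)$. It follows that $\mathbb E\varepsilon_x\varepsilon_y=\frac13+O(\theta m)$ for $x\ne y$, and that $\mathbb E\operatorname{sgn}(u_y-t)=1-2t+O(\theta m)$. Therefore
$$\mathbb Eg_x(t)=(s(x)+w_{ax})(1-2t)+O(\theta m^2).$$
Averaging (2) again, we find that $u_x$ has density $1+\theta(s(x)+w_{ax})(1-2t)+O(\theta^2m^2)$. Thus $\mathbb E\varepsilon_x=-\frac\theta3(s(x)+w_{ax})+O(\theta^2m^2)$. With $Q=\sum_xw_{ax}^2$, we obtain
$$\mathbb EY=-\frac\theta3(T(a)+Q)+O(\theta^2m^3),\qquad\mathbb EY^2=\frac{s(a)^2+2Q}3+O(\theta m^3).$$
The terms in $Q$ cancel in the expansion of the exponential:
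$$\mathbb Ee^{\theta Y}=1-\frac{\theta^2}3T(a)+\frac{\theta^2}6s(a)^2+O(\theta^3m^3).$$
The left side lies in $[1/e,e]$, so taking logarithms adds an error of $O(\theta^4m^4)$. Substituting in (1) proves (ii). ■(Claim 3.4)

**Claim 3.5** *Let $S$ be a $k$-subset that is not a score set. Let $a$ have the highest score outside $S$, let $b$ have the lowest score in $S$, and put $\Delta=s(a)-s(b)>0$. Then*
$$|T(a)-T(b)|\le\tfrac23M+3m\Delta.$$

**Proof** Reversing all votes and replacing $(S,a,b)$ by $(A\setminus S,b,a)$ preserves the statement, so assume $k\le m/2$. For any $p\in[0,1]^A$ with sum $q$, antisymmetry of $w$ gives Landau's bound
$$\Big|\sum_xp_xs(x)\Big|=\Big|\sum_{x,y}p_x(1-p_y)w_{xy}\Big|\le q(m-q).\tag{3}$$

Fix $c\in\{a,b\}$ and take $p_x=(1-w_{cx})/2$, whose sum is $q_c=(m-s(c))/2$. Then $T(c)=-2\sum_xp_xs(x)$, so
$$T(c)\le2q_c(m-q_c).$$
For the other direction, let $j=\sum_{x\in S}p_x\le\min(k,q_c)$. Apply (3) to the restriction of $p$ to $S$, and use $s(x)\le m-2q_c+\Delta$ outside $S$. This gives
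$$\begin{aligned}-T(c)&\le2j(m-j)+2(q_c-j)(m-2q_c+\Delta)\\&=2q_c(m-q_c)-2(q_c-j)^2+2(q_c-j)\Delta\\&\le2q_c(m-q_c)-2(q_c-k)_+^2+2m\Delta.\end{aligned}$$
The two values of $2q_c(m-q_c)=(m^2-s(c)^2)/2$ differ by at most $m\Delta$. Hence
$$|T(a)-T(b)|\le\max_q\left[4q(m-q)-2(q-k)_+^2\right]+3m\Delta.$$
The bracket is concave in $q$ and stationary at $q=(m+k)/3\ge k$, where it equals $2M/3$. ■(Claim 3.5)

For any $a,b$ with $\Delta=s(a)-s(b)>0$, and for $\theta m\le1$, Claim 3.4(ii) gives
$$\log\frac{P(b)}{P(a)}=-\theta\Delta(1+O(\theta m))+\frac{\theta^2}3(T(b)-T(a))+O(\theta^3m^3).\tag{4}$$

*Lower bound.* Suppose that an optimal $S$ is not a score set, and choose $a,b$ as in Claim 3.5. Then $P(b)\ge P(a)$ and $\Delta\ge2/n$. We show that if $T(b)-T(a)\le L+3m\Delta$ with $L\ge m^2/2$, then
$$\beta\ge\frac{12-O(1/m)}{n^2L}.\tag{5}$$
This is immediate if $\theta>12/(nm^2)$. Otherwise $\theta m=O(1/m)$, and (4) yields
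$$\Delta(1-O(1/m))\le\frac{\theta L}3(1+O(1/m)).$$
Now $\Delta\ge2/n$ and $\beta=2\theta/n$ give (5). By Claim 3.5 we may take $L=2M/3$, which proves the lower bound.

*Upper bound.* Call a dataset an *$L$-witness* if it has alternatives $a,b$ such that

- $\mathrm{sc}(a)=\mathrm{sc}(b)+1$;
- exactly $k$ alternatives score more than $b$;
- $T(b)-T(a)\ge L$.

Such a dataset has a unique score set, which contains $a$ and not $b$. Suppose $L\ge m^2/100$, and set $\theta=\frac6{nL}(1+K/m)$ with $0<K\le m$. By (4),
$$\log\frac{P(b)}{P(a)}\ge\frac{2\theta}n\left(\frac Km-O\Big(\frac1m\Big)\right),$$
with an implied constant independent of $K$. For a large constant $K$ this is positive, so no optimal solution is a score set. Thus an $L$-witness makes exactness fail at some
$$\beta\le\frac{12+O(1/m)}{n^2L}.\tag{6}$$

It remains to build a witness with $L=2M/3-O(m)$. First let $k\le m/2$, and put $q=\lfloor(m+k)/3\rfloor-1$ and $v=m-1-k-q$. Then
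$$v\ge0,\qquad q+1\le k+v/2\le q+O(1).$$
Divide $A\setminus\{a,b\}$ into blocks $U,V,W$ of sizes $k-1,v,q$. All $n$ comparisons of each pair will agree, with the following outcomes.

- $U$ beats $V\cup W$, and $V$ beats $W$.
- Within its own block, each alternative's numbers of wins and losses differ by at most one.
- $a$ loses exactly to the first $q-3$ alternatives in a list of $U$ followed by $V$.
- $b$ loses exactly to $a$ and to $q-4$ members of $W$.

Both $a$ and $b$ have $q-3$ losses. A member of $U$ has at most $(k-1)/2+2\le q-5$ losses, since $m\ge m_0$. A member of $V$ has at least $k+v/2-2\ge q-1$, and a member of $W$ has at least $k-1+v\ge q$. So $a$ and $b$ are tied, $k-1$ alternatives score at least $2n$ more, and the rest score at least $2n$ less.

Up to $O(1)$, the values of $s$ on $U,V,W$ are $m-k$, $m-2q$ and $-(m-q)$. Since $T(c)=-s(c)-2\sum_{x\text{ beats }c}s(x)$, we get
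$$\begin{aligned}T(b)-T(a)&=2q(m-q)+2k(m-k)+2(q-k)(m-2q)+O(m)\\&=4q(m-q)-2(q-k)^2+O(m)=\tfrac23M+O(m).\end{aligned}$$

If $k>m/2$, build this dataset for $m-k$ and reverse all votes. Again exactly $k-1$ alternatives lie above the tied pair, and $T$ and $M$ are unchanged.

In either case, finish by reversing one vote that $a$ lost to an alternative other than $b$. This puts $a$ one point ahead of $b$ and changes each $T(c)$ by $O(m)$. The result is the required witness, and (6) completes the proof. ■

**Proof of Theorem 3.2** By (1) and Claim 3.4(i), for all $a$ and $b$,
$$\log\frac{P(a)}{P(b)}\ge\beta(\mathrm{sc}(a)-\mathrm{sc}(b))-\tfrac58\beta^2n^2m^2.$$
If $\beta<8/(5n^2m^2)$, a higher score therefore implies a strictly higher probability, so scoring is exact. If $\gamma\ge1-1/(nm)^2\ge3/4$, then $\beta\le(1-\gamma)/\gamma\le4/(3n^2m^2)$, which is within that range.

For the last assertion, let $S$ be a score set and $S'$ an optimal set. Match $S\setminus S'$ with $S'\setminus S$ and apply the inequality to each matched pair. ■

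**Proof of Theorem 3.3** For a single ranking, $|w_{bx}-w_{ax}-w_{ba}|\le1$ for all $x$. By averaging, this holds for any number of rankings. Using $\sum_xs(x)=0$, and (3) for the indicator of $\{s>0\}$, we get
$$T(b)-T(a)\le\sum_x|s(x)|\le m^2/2.$$
The lower bound now follows from (5).

For the upper bounds we construct witnesses and apply (6). Capital letters denote ordered blocks, and a bar denotes reversal. Note that $s(x)$ equals $m+1$ minus twice the average position of $x$.

Let $n$ be even and $k=\lfloor m/2\rfloor$. Take $|X|=|Y|=r=k-1$ and $|W|\le1$, and use $n/2$ copies of each of
$$b\,X\,a\,Y\,W\qquad\text{and}\qquad\bar X\,a\,\bar Y\,b\,W.$$
Over these two rankings, the position sums are $r+2$ on $X$, $2r+3$ for $a$ and $b$, $3r+4$ on $Y$, and $2m$ on $W$. The difference $w_{bx}-w_{ax}$ is $1$ on $X$, $-1$ on $Y$, and $0$ elsewhere. Hence $T(b)-T(a)=r(2r+2)$. Moving $a$ up one place in one vote gives an $(m^2/2-O(m))$-witness.

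Now let $n\ge2$ and $k\le m/2$. Take $|U|=k-1$ and $|X|=|Y|=r=\lfloor(m-k-1)/3\rfloor$, and let $W$ hold the remaining alternatives, so that $|W|\ge r$. Use $\lfloor n/2\rfloor$ copies of each of
$$U\,b\,X\,a\,W\,Y\qquad\text{and}\qquad U\,a\,Y\,b\,\bar X\,W.$$
Over these two rankings $a$ and $b$ tie. Members of $U$ score at least $r$ more, and all others at least $r$ less. The total position of $Y$ exceeds that of $X$ by $r|W|$.

If $n$ is odd, add the vote $U\,a\,b\,X\,W\,Y$. If $n$ is even, move $a$ up one place in one vote of the first kind. With $\lambda=2\lfloor n/2\rfloor/n\ge2/3$, we obtain
$$T(b)-T(a)=\lambda\Big(\sum_{x\in X}s(x)-\sum_{y\in Y}s(y)\Big)+O(m)\ge\lambda^2r^2-O(m)\ge\frac{m^2}{100}.$$

For $k>m/2$, use the construction for $m-k$, but give the one-point lead to $b$. That is, exchange $a$ and $b$ in the extra vote, or move $b$ up in a vote of the second kind. Then reverse all votes. ■

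## 4 Identifying the Top Subset and the Top Tuple

The same insertion bound applies to the other objectives of [11].

**Objective 2** *Find the $k$-subset most likely to equal the set of the top $k$ alternatives of $\sigma^*$.*

**Objective 3** *Find the ordered $k$-tuple most likely to equal the first $k$ alternatives of $\sigma^*$, in order.*

Following [11], the score of a tuple of distinct alternatives is $\mathrm{sc}(a_1,\dots,a_k)=\sum_i\mathrm{sc}(a_i)-\sum_{i<j}n_{a_ja_i}$.

**Theorem 4.1** *If $\beta n^2m^2<8/5$, every optimal solution to Objective 2 is a score set. If $\beta n^2\min(k,m-k)(m-k)^2<8/5$, every optimal solution to Objective 3 has maximum score.*

**Proof** The posterior probability of a top set $S$ is proportional to
$$e^{\beta\sum_{a\in S}\mathrm{sc}(a)}Z(S)Z(A\setminus S).$$
By Claim 3.4(i), exchanging a member of $S$ with a nonmember changes $\log(Z(S)Z(A\setminus S))$ by at most $\frac52\theta^2(k^2+(m-k)^2)\le\frac58\beta^2n^2m^2<\beta$. So an exchange that raises the total score raises the probability.

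The posterior probability of a tuple is proportional to $e^{\beta\,\mathrm{sc}(a_1,\dots,a_k)}Z(A\setminus\{a_1,\dots,a_k\})$. The complements of two tuples differ by at most $\min(k,m-k)$ exchanges. Each changes $\log Z$ by at most $\frac58\beta^2n^2(m-k)^2$. The total is less than $\beta$, so a tuple with a higher score is more likely. ■

## 5 Borda Count on Typical Data

We return to Objective 1 under noisy orders, and now average over both $\sigma^*$ and $D$. Let $\mathrm{OPT}_k$ be the probability that an optimal set contains $a^*$. Let $\mathrm{BOR}_k$ be the corresponding probability for the $k$ highest Borda scorers, with ties broken uniformly at random. Both are nondecreasing in $k$.

Put $h=\beta\sqrt{n/3}$, and let $\Phi$ be the standard normal distribution function. For $0<y\le\infty$, define
$$G_y(\tau)=\int_0^y\Phi(\tau-u)\,du,\qquad\Psi(x,y)=\Phi(G_y^{-1}(x))\quad(0<x<y).$$
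Set $\Psi(0,y)=0$ and $\Psi(y,y)=1$. Then $\Psi$ is continuous, strictly increasing in $x$, and nonincreasing in $y$. Finally, let
$$\rho(c)=\frac{\sqrt3}2\cdot\frac{\sinh c-c}{\sqrt{(\cosh c-1)(\cosh c-1-c^2/2)}},$$
extended continuously by $\rho(0)=1$ and $\rho(\infty)=\sqrt3/2$.

**Theorem 5.1** *Suppose that $n\to\infty$ and $\beta\sqrt n\to0$, while $m$ and $k\in[m-1]$ vary arbitrarily. With $\rho=\rho(\beta m)$,*
$$\mathrm{OPT}_k=\Psi(hk,hm)+o(1),\qquad\mathrm{BOR}_k=\Psi(\rho hk,\rho hm)+o(1).$$
*Moreover, $\sqrt3/2\le\rho(c)<1$ for all $c\in(0,\infty]$.*

**Corollary 5.2**

1. *If $\beta(m+\sqrt n)\to0$, then $\max_k(\mathrm{OPT}_k-\mathrm{BOR}_k)\to0$.*
2. *If $n\to\infty$, $\beta\sqrt n\to0$ and $\liminf\beta m>0$, this maximum is bounded away from $0$ in the limit. However, $\mathrm{BOR}_{k'}\ge\mathrm{OPT}_k-o(1)$ for $k'=\min(m,\lceil2k/\sqrt3\rceil)$.*
3. *If $m=3$, $n\to\infty$ and $\beta\sqrt n$ has a finite positive limit, then $\liminf(\mathrm{OPT}_1-\mathrm{BOR}_1)>0$.*

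Part 1 includes highly informative data. For example, let $n=m^2$ and $\beta=m^{-3/2}$. A shortlist of length $O(\sqrt m)$ then succeeds with probability $0.99$, and Borda count is asymptotically optimal. The worst-case threshold for these parameters has order $m^{-6}$.

**Proof of Theorem 5.1** By passing to subsequences, assume that $\beta m\to c$, $hm\to y$ and $hk\to x$ in $[0,\infty]$. Name the alternatives $1,\dots,m$ by their true ranks. We use two standard facts about a single vote $\sigma$ (see [4] for the first).

**(M1)** The variables $I_j=|\{i>j:\sigma(i)<\sigma(j)\}|$ are independent, with $\Pr[I_j=v]\propto\gamma^v$ on $\{0,\dots,m-j\}$. The same holds for $I'_j=|\{i<j:\sigma(i)>\sigma(j)\}|$ on $\{0,\dots,j-1\}$. Indeed, each sequence encodes $\sigma$ bijectively and sums to its Kendall tau distance. In particular, the restriction of $\sigma$ to $[j]$ is again a Mallows ranking, and $\sigma(j)=j+I_j-I'_j$.

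**(M2)** Exchanging alternatives $i$ and $j$ in $\sigma$ changes its distance by less than $2|i-j|$, and by exactly one if $|i-j|=1$. So for any two ordered pairs of distinct alternatives in an interval of size $J$, the laws of their positions agree pointwise up to a factor $e^{4\beta J}$.

*Step 1: an upper bound for every rule.* Fix a rule that selects a $k$-set $S$. Let $\pi_j$ be the probability that it selects the alternative of true rank $j$, so that $\sum_j\pi_j=k$.

Moving the top alternative of $\sigma^*$ down to rank $j$ is a bijection on rankings. It multiplies the likelihood by $e^{\Lambda_j}$, where $\Lambda_j$ is a sum of $n$ independent copies of
$$\lambda_j=\beta(2R_j-j+1).$$
Here $R_j$ counts the alternatives among $2,\dots,j$ that a vote places above $1$. Consequently,
$$\pi_j=\mathbb E\big[\mathbf 1\{a^*\in S\}e^{\Lambda_j}\big],\qquad\mathbb Ee^{\lambda_j}=1,\qquad|\lambda_j|\le\beta j.$$

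Suppose first that $y=0$. Hoeffding's lemma bounds the Kullback–Leibler divergence $-\mathbb E\Lambda_j$ by $n\beta^2m^2/2\to0$. By Pinsker's inequality, $\pi_j-\pi_1\to0$ uniformly in $j$, so every rule succeeds with probability $k/m+o(1)$. Since $\Psi(x',y')=x'/y'+O(y')$, both formulas hold. This case does not use $n\to\infty$.

From now on $y>0$, so $m\to\infty$. We may assume $0<x<y$, since the endpoints follow by monotonicity in $k$ and continuity of $\Psi$.

Fix $u\in(0,y)$ and let $j=\lceil u/h\rceil$. Then $j\to\infty$ and $\beta j\to0$. By (M1), $R_j/j$ tends to the uniform distribution on $[0,1]$, so $n\mathbb E\lambda_j^2\to u^2$. Expanding $\mathbb Ee^{\lambda_j}=1$ gives $n\mathbb E\lambda_j\to-u^2/2$. By the central limit theorem, $\Lambda_j$ converges in law to $\mathcal N(-u^2/2,u^2)$.

Suppose that $\pi_1\ge\Phi(\tau)$ along a subsequence, and put $z=e^{u\tau-u^2/2}$. The Neyman–Pearson comparison gives
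$$\pi_j\ge z\pi_1-\mathbb E(z-e^{\Lambda_j})_+\ge\Phi(\tau-u)-o(1).$$
By Fatou's lemma,
$$x=\lim\int_0^{hm}\pi_{\lceil u/h\rceil}\,du\ge G_y(\tau).$$
Hence $\Phi(\tau)\le\Psi(x,y)$, which shows that $\limsup\mathrm{OPT}_k\le\Psi(x,y)$.

*Step 2: positional rules.* Let $\ell=\min(m,1/\beta)\to\infty$. Let $X,X'$ be independent, with density proportional to $e^{-\min(c,1)t}$ for $0\le t\le\max(c,1)$. By (M1), $(\sigma(1),\sigma(2))/\ell$ converges in law to $(X,X')$. Also, $\mathbb E|\sigma(j)-j|^p=O(\ell^p)$ for each fixed $p$, uniformly in $j$.

Fix an increasing function $\varphi$ on $[0,\infty)$ whose slopes lie between two positive constants. Consider the rule that selects the $k$ alternatives with the smallest totals of $\xi_j=\varphi(\sigma(j)/\ell)$ over the votes. Put
$$\varsigma^2=\operatorname{Var}\varphi(X),\qquad\rho_\varphi=\frac{\sqrt3}2\cdot\frac{\mathbb E|\varphi(X)-\varphi(X')|}\varsigma.$$

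**Claim 5.3** *The success probability of this rule tends to $\Psi(\rho_\varphi x,\rho_\varphi y)$.*

**Proof** Let $Y_j=(\sum_{\rm votes}\xi_j-n\mathbb E\xi_1)/(\varsigma\sqrt n)$, and let $N(\tau)=|\{j:Y_j\le\tau\}|$. Pairing each vote with the vote in which $j$ and $j+1$ are exchanged gives
$$\mathbb E(\xi_{j+1}-\xi_j)=\tanh(\beta/2)\,\mathbb E|\xi_{j+1}-\xi_j|.\tag{7}$$

Fix $K>0$ and let $J=\min(m,\lfloor K/h\rfloor)$, so that $\beta J\to0$. By (M2), $(\xi_i,\xi_j)$ converges to $(\varphi(X),\varphi(X'))$ in law and in moments, uniformly over distinct $i,j\le J$. By (7),
$$\mathbb EY_j=\rho_\varphi h(j-1)+o(1)\qquad\text{uniformly for }j\le J.$$
By Lyapunov's central limit theorem, $(Y_i-\mathbb EY_i,Y_j-\mathbb EY_j)$ converges to a pair of independent standard normals, with the same uniformity. So $h|\{j\le J:Y_j\le\tau\}|$ has variance $o(1)$, and its mean tends to
$$\int_0^{\min(y,K)}\Phi(\tau-\rho_\varphi u)\,du.$$

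For the remaining alternatives, place $\{j,j+1\}$ in an interval of $\lfloor\ell\rfloor$ consecutive alternatives. In every ranking, the average difference in position between two distinct members of this interval is at least $\lfloor\ell\rfloor/3$. By (M2), $\mathbb E|\sigma(j+1)-\sigma(j)|\ge e^{-4}\lfloor\ell\rfloor/3$. Hence (7) gives $\mathbb EY_j=\Omega(h(j-1))$ for all $j$, while $\operatorname{Var}Y_j=O(1)$. For $K$ large in terms of $\tau$, Chebyshev's inequality gives
$$h\sum_{j>J}\Pr[Y_j\le\tau]=O(1/K).$$
Letting $K\to\infty$, we conclude that $hN(\tau)\to G_{\rho_\varphi y}(\tau)/\rho_\varphi$ in probability.

Let $\tau_0$ solve $G_{\rho_\varphi y}(\tau_0)=\rho_\varphi x$, and fix $\delta>0$. With probability $1-o(1)$, we have $N(\tau_0-\delta)<k<N(\tau_0+\delta)$. On this event, alternative $1$ is selected if $Y_1\le\tau_0-\delta$ and rejected if $Y_1>\tau_0+\delta$. Since $Y_1$ is asymptotically standard normal and $\delta$ is arbitrary, the success probability tends to $\Phi(\tau_0)$. ■(Claim 5.3)

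*Step 3: choosing $\varphi$.* Let $F$ be the distribution function of $X$, which is Lipschitz, and take $\varphi(t)=F(t)+\eta t$ with $\eta>0$. Since $F(X)$ is uniform, $\rho_\varphi\to1$ as $\eta\to0$. Claim 5.3 gives $\liminf\mathrm{OPT}_k\ge\Psi(x,y)$, matching Step 1.

Borda count is the case $\varphi(t)=t$. For $0<c<\infty$, rescale $X$ to have density proportional to $e^{-t}$ on $[0,c]$. Integration gives
$$\mathbb E|X-X'|=\frac{\sinh c-c}{\cosh c-1},\qquad\operatorname{Var}X=\frac{\cosh c-1-c^2/2}{\cosh c-1},$$
so $\rho_\varphi=\rho(c)$. The cases $c=0$ and $c=\infty$ are the uniform and exponential distributions, which give $1$ and $\sqrt3/2$.

Finally, $\mathbb E|X-X'|=4\operatorname{Cov}(X,F(X))$, so $\rho(c)$ is the correlation of $X$ with $F(X)$. It is less than $1$ unless $X$ is uniform. The bound $\rho(c)\ge\sqrt3/2$ follows from
$$(\sinh c-c)^2-(\cosh c-1)\Big(\cosh c-1-\frac{c^2}2\Big)=\Big(c\cosh\frac c2-2\sinh\frac c2\Big)^2.\qquad■$$

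**Proof of Corollary 5.2** For part 1, pass to a subsequence. If $hm\to0$, the case $y=0$ above applies. Otherwise we may assume that $hm$ is bounded away from zero. Since $\beta m\to0$, this forces $n\to\infty$, and Theorem 5.1 applies with $\rho\to1$.

In part 2 we have $hm\to\infty$. Take $k=\lceil1/h\rceil$. Along a subsequence with $\beta m\to c>0$, the gap tends to $\Psi(1,\infty)-\Psi(\rho(c),\infty)>0$. For the second assertion, either $k'=m$, or $\rho k'\ge k$ and the monotonicity of $\Psi$ applies.

For part 3, let $A=\{a,b,c\}$. By the central limit theorem, $\theta(w_{ab},w_{bc},w_{ca})$ converges to a nondegenerate Gaussian vector. At the point $(-1,0,-2)$, the values of $\theta s$ are $1,1,-2$, and (1) gives $P(b)/P(a)=\cosh2$. So on a nearby open set, Borda count selects $a$ while $P(b)-P(a)$ exceeds a positive constant. This set has positive limiting probability. ■

## 6 Discussion

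We return to the laboratory and its shortlist. If it wants scoring to be exactly optimal on every dataset, it needs $1-\gamma=O(1/(nm)^2)$, and no better analysis can relax this. If it collects rankings and cares about its overall chance of success, the much weaker condition $1-\gamma=o(1/(m+\sqrt n))$ is enough. In the simulations of [11], the settings $(m,p)=(20,0.505)$ and $(10,0.55)$ give $\rho>0.998$ and $\rho\approx0.97$. This is consistent with the good performance reported there, although Theorem 5.1 is asymptotic and does not certify such small instances.

Some questions remain open. Under noisy orders we found the leading worst-case constant only for even $n$ and $k=\lfloor m/2\rfloor$. We have not shown that the bounds of Theorem 4.1 are tight for general $k$. It would also be interesting to compute the loss of Borda count when $\beta\sqrt n$ has a positive limit and $m$ grows.
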